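# A Short Proof of the Uniform Strong Law for Sample Kernel-Weighted Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of a theorem of Schulman and Ruppert (1998). For i.i.d. pairs with $X$ real, the sample and population means of $h^{-1}[K^{(q)}(\frac{X-x}{h})]^r(\frac{X-x}{h})^s g(X,Y)$ differ almost surely by $O((nh)^{-1/2}(\log n)^{1/2})$. The bound is uniform over all $x$, and over $h$ between multiples of $n^{\underline\gamma}$ and $n^{\overline\gamma}$, where $-1<\underline\gamma\le\overline\gamma<0$. The assumptions are the original ones: $K$ has compact support and $K^{(q)}$ has bounded variation; $X$ has a bounded density; and $g(X,Y)$ has a bounded conditional second moment and a tail exponent above $2/(1+\underline\gamma)$. The only probabilistic tools are Markov's inequality and the Borel–Cantelli lemma.

## 1 Introduction

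Let $(X_i,Y_i)$, $i\ge1$, be independent copies of a pair $(X,Y)$ of real random variables. Schulman and Ruppert (1998) found an almost sure rate, uniform in the location $x$ and the bandwidth $h$, for kernel-weighted averages of $g(X_i,Y_i)$. Their proof bounds the covering numbers of several function classes, applies Theorem II.37 of Pollard (1984) twice, and treats large values of $g$ by a separate Hölder argument. We prove the same result under the same assumptions (Proposition 1), using one elementary inequality for sums over intervals (Theorem 1).

Passing from kernels to intervals is an old idea, used for density estimates by Nadaraya (1965) and Stute (1982). The closest earlier work in method is Härdle, Janssen and Serfling (1988), who treat a given bandwidth sequence by truncation, discretization and Bernstein's inequality. Einmahl and Mason (2005) obtain uniformity in the bandwidth, in any dimension, from entropy bounds and Talagrand's inequality. For unbounded responses they assume a bounded conditional moment of order above two, and take $x$ in a compact set. For density estimates, Jiang (2017) and Portier (2026) obtain bounds uniform in $x$ and $h$ from relative Vapnik–Chervonenkis inequalities. Portier's argument is elementary; it uses symmetrization and shatter coefficients, and applies to bounded functions.

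The present proof needs no symmetrization, entropy bound or quoted concentration inequality. It also has no truncation remainder to estimate and no grid of bandwidths. Its ingredients are known, and are credited where they appear. The simplification comes from combining them in Theorem 1, where the clipping level can be chosen after the sample and the bandwidth are known.

Theorem 1 is proved in Section 2, and Proposition 1 is deduced from it in Section 3.

## 2 A uniform strong law over intervals

Let $(X_i,Z_i)$, $i\ge1$, be independent copies of a pair $(X,Z)$ of real random variables with $Z\ge0$. For Borel sets $A\subset\mathbb R$, put
$$
S_n(A)=\sum_{i=1}^n Z_i1\{X_i\in A\},\qquad \mu(A)=E\,Z1\{X\in A\},\qquad \nu(A)=E\,Z^21\{X\in A\}.
$$
Intervals may be open, closed, half-open, unbounded or empty.

Write $w\wedge1=\min(w,1)$. We use the inequality
$$
e^{w\wedge1}\le 1+w+w^2\qquad(w\in\mathbb R).\tag{2.1}
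$$
For $w\le0$ it follows from Taylor's formula. For $0\le w\le1$ it follows from $e^w-1-w\le(e-2)w^2$, and for $w>1$ from $e<3$.

Inequality (2.1) compares a clipped variable directly with the first two moments of the unclipped one. This device is taken from Catoni (2012, Propositions 2.1 and 2.2). We combine it with the quantile partition from the usual proof of the Glivenko–Cantelli theorem.

**Theorem 1.** *Suppose that $X$ has no atoms, $Z\ge0$ and $EZ^2<\infty$. With probability 1, for all sufficiently large $n$,*
$$
|S_n(I)-n\mu(I)|\le \frac{n\nu(I)}{k}+6k\log n \tag{2.2}
$$
*simultaneously for all intervals $I$ and all $k\in\{1,\dots,n\}$ such that $k\ge\max_{i\le n}Z_i$.*

*Proof.* The measure $\mu+\nu$ has no atoms and has finite total mass $c=E(Z+Z^2)$. So for each $n$ we can partition $\mathbb R$ into $n$ nonrandom intervals, called *cells*, each of mass $c/n$. Call a union of consecutive cells a *block*. There are at most $n^2$ nonempty blocks.

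Fix a nonempty block $J$, an integer $k\in\{1,\dots,n\}$ and a sign, and let $W_i=\pm Z_i1\{X_i\in J\}/k$. By independence and (2.1),
$$
E\exp\sum_{i=1}^n(W_i\wedge1)\le(1+EW_1+EW_1^2)^n\le\exp(nEW_1+nEW_1^2).
$$
By Markov's inequality,
$$
\sum_{i=1}^n(W_i\wedge1)\le nEW_1+nEW_1^2+5\log n \tag{2.3}
$$
fails with probability at most $n^{-5}$. There are at most $2n^3$ choices of block, integer and sign. By the Borel–Cantelli lemma, almost surely (2.3) holds for all of these choices once $n$ is large.

If $k\ge\max_{i\le n}Z_i$, then $W_i\wedge1=W_i$ for all $i\le n$. Multiplying (2.3) by $k$ and using both signs gives
$$
|S_n(J)-n\mu(J)|\le n\nu(J)/k+5k\log n \tag{2.4}
$$
for every block $J$. This is also true for the empty block.

Given an interval $I$, let $J^-$ be the union of the cells contained in $I$, and $J^+$ the union of the cells that meet $I$. These are blocks, and $J^-\subset I\subset J^+$. They differ by at most two cells, so $n(\mu+\nu)(J^+\setminus J^-)\le2c$. Since $Z\ge0$, (2.4) gives
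$$
\begin{aligned}
S_n(I)&\le S_n(J^+)\le n\mu(I)+n\nu(I)/k+5k\log n+2c,\\
S_n(I)&\ge S_n(J^-)\ge n\mu(I)-n\nu(I)/k-5k\log n-2c.
\end{aligned}
$$
This proves (2.2) as soon as $\log n\ge2c$. ∎

The exceptional event is built from finitely many inequalities (2.3) for each $n$, so we never need the measurability of an uncountable supremum.

## 3 Kernel-Weighted Moments

It remains to split the kernel weight into monotone pieces (Lemma 1) and to integrate (2.2) over their level sets (Proposition 1).

The bandwidth ranges over $\mathcal H_n=[\underline\alpha n^{\underline\gamma},\overline\alpha n^{\overline\gamma}]$, with $\underline\alpha,\overline\alpha>0$ and $-1<\underline\gamma\le\overline\gamma<0$. The assumptions are those of Schulman and Ruppert (1998).

**(A1)** $K$ vanishes outside $[-1,1]$ and has $D\ge0$ derivatives on $\mathbb R$, and $K^{(D)}$ is of bounded variation on $[-1,1]$.

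**(A2)** The pairs $(X_i,Y_i)$ are independent copies of $(X,Y)$, and $X$ has a density $f_X$ that is bounded.

Call a function $\mathbb R\to[0,1]$ a *ramp* if it is nondecreasing on $[-1,1]$ and zero elsewhere.

**Lemma 1.** *Assume (A1), and let $0\le q\le D$, $r\ge1$ and $s\ge0$ be integers. Then each of $[K^{(q)}(u)]^ru^s$ and $|K^{(q)}(u)|^r|u|^s$ is a linear combination of two ramps.*

*Proof.* Work on $[-1,1]$, outside which both functions vanish. If $K^{(j+1)}$ has bounded variation, then it is bounded, so $K^{(j)}$ is Lipschitz and has bounded variation too. Descending from $D$ shows that $K^{(q)}$ has bounded variation. Products and absolute values preserve this property. By Jordan's decomposition, each of the two functions is therefore a difference of two bounded, nonnegative, nondecreasing functions. Rescale these to take values in $[0,1]$. ∎

Let $E_n$ denote the average over the first $n$ observations. The next statement is Proposition 1 of Schulman and Ruppert (1998), with their uniform order notation written out. Since $x$ ranges over all of $\mathbb R$, it covers every set $\mathcal X$ of locations.

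**Proposition 1.** *Assume (A1) and (A2). Let $g$ be measurable, and suppose that*

*(i) $P(|g(X,Y)|\ge z)\le Cz^{-\alpha}$ for all $z>0$, for some $C>0$ and $\alpha>2/(1+\underline\gamma)$;*

*(ii) $\eta(\cdot)=E(g(X,Y)^2\mid X=\cdot)$ is bounded.*

*Then with probability 1, for all integers $0\le q\le D$, $r\ge1$ and $s\ge0$,*
$$
\sup_{n\ge2}\ \sup_{x\in\mathbb R,\ h\in\mathcal H_n}\Big(\frac{nh}{\log n}\Big)^{1/2}\Big|(E_n-E)\,h^{-1}\big[K^{(q)}\big(\tfrac{X-x}{h}\big)\big]^r\big(\tfrac{X-x}{h}\big)^s g(X,Y)\Big|<\infty.
$$
*The same holds for $h^{-1}|K^{(q)}(\frac{X-x}{h})|^r|\frac{X-x}{h}|^s|g(X,Y)|$.*

*Proof.* Both $g$ and $|g|$ are linear combinations of $g^+$ and $g^-$. So let $Z$ be $g^+(X,Y)$ or $g^-(X,Y)$, and define $Z_i$ likewise. Then $0\le Z\le|g(X,Y)|$, and $EZ^2<\infty$ by (ii). By Lemma 1 and linearity, it suffices to show that, almost surely, for every ramp $\psi$,
$$
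R_n(x,h):=\sum_{i=1}^n Z_i\,\psi\big(\tfrac{X_i-x}{h}\big)-nE\,Z\psi\big(\tfrac{X-x}{h}\big)
$$
is bounded in absolute value by a multiple of $(nh\log n)^{1/2}$, uniformly in $n\ge2$, $x\in\mathbb R$ and $h\in\mathcal H_n$. Any finite number of values of $n$ can be ignored, because $|R_n|\le\sum_{i\le n}Z_i+nEZ$ and $h\ge\underline\alpha n^{\underline\gamma}$.

(a) *Choice of $k$.* Take $\beta$ with $1/\alpha<\beta<(1+\underline\gamma)/2$. By (i), $\sum_iP(Z_i\ge i^\beta)<\infty$, so the Borel–Cantelli lemma gives $\max_{i\le n}Z_i=O(n^\beta)$ almost surely.

For $h\in\mathcal H_n$, put $t=(nh/\log n)^{1/2}$ and $k=\lceil t\rceil$. Then $t\ge(\underline\alpha n^{1+\underline\gamma}/\log n)^{1/2}$, which grows faster than $n^\beta$. Also $h\le1$ for large $n$. Hence, almost surely, for all large $n$ and all $h\in\mathcal H_n$,
$$
\max(1,Z_1,\dots,Z_n)\le t\le k\le2t\le n.
$$

(b) *Intervals.* Let $B=\sup\eta\cdot\sup f_X$. Every interval $I\subset[x-h,x+h]$ has $\nu(I)\le\int_I\eta f_X\le2Bh$. By (a) and Theorem 1, almost surely, for all large $n$ and all such $x$, $h$ and $I$,
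$$
|S_n(I)-n\mu(I)|\le\frac{2Bnh}{t}+12\,t\log n=(2B+12)(nh\log n)^{1/2}.\tag{3.1}
$$

(c) *Ramps.* For $0<y<1$, the level set $I_y=\{u:\psi(\frac{u-x}{h})>y\}$ is an interval contained in $[x-h,x+h]$. Moreover $\psi(\frac{u-x}{h})=\int_0^1 1\{u\in I_y\}\,dy$ for every $u$. By Fubini's theorem and (3.1),
$$
|R_n(x,h)|=\Big|\int_0^1\big[S_n(I_y)-n\mu(I_y)\big]\,dy\Big|\le(2B+12)(nh\log n)^{1/2},
$$
as required. ∎
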